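# Disentangled Linear Quadratic Control with Untrusted Predictions and Unknown Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear quadratic control over $T$ steps when the perturbation mixes $k$ bounded latent signals, each with an untrusted forecast. Li, Liu and Yue (2024) bound the competitive ratio by a component-wise prediction term, a learning term decaying like $T^{-1/2}$, and the error of an externally supplied estimate of the mixing. We give a deterministic policy that needs no such estimate. For linear mixing with known norm bounds, it runs in polynomial time. Its regret against the offline optimum is at most a constant times a refined prediction term, plus $O(k)$. For a known bounded Lipschitz family with $d$ bounded parameters, an exponential-time version pays $O(k+\min\{\bar\eta,d\})$ instead, where $\bar\eta$ is the total squared error of any available estimates. Each change in the reliability of a component costs a further $O(\log(ek))$. These additive costs are independent of the horizon and the prediction window. On every input, the competitive ratio is also bounded by a system constant. Lower bounds match each term up to system constants in explicit parameter ranges. For linear mixing, the cost of changes is matched when there are at most $k$ of them.

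## 1 Introduction

The disturbance acting on a power grid or a vehicle often has several sources, and machine-learned forecasts are better for some sources than for others. A controller should use the good forecasts and ignore the bad ones. It has to tell them apart while observing only the combined effect of all sources.

Li, Liu and Yue [1] formalized this task for linear quadratic control. Their policy DISC learns one confidence parameter per latent component, and passes the weighted forecasts through an estimate of the mixing function. For linear mixing and optimal cost $\Omega(T)$, their bound on the competitive ratio is

$$
1+O\Big(\sum_{i=1}^k\frac{\bar\varepsilon(i)}{\Omega(T/w)+\bar\varepsilon(i)}\Big)+O(\rho^{2w})+O\Big(w\sqrt{k/T}+\frac{\bar\eta}{T}\Big).
$$

Here $w$ is the prediction window, $\rho<1$ is the closed-loop decay rate, $\bar\varepsilon(i)$ is the forecast error of component $i$, and $\bar\eta$ is the error of the mixing estimates. The estimates are therefore trusted. If they stay wrong, the bound does not tend to one even with perfect forecasts. In [1], $\bar\eta$ is controlled through statistical assumptions, including independence of the latents.

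**Contributions.** We introduce MIXC, a policy that learns the mixing and the confidences together. For linear mixing with known norm bounds and optimal cost $\Omega(T)$, it satisfies

$$
\mathsf{CR}(\mathrm{MIXC})\le 1+O\Big(\min_{1\le h\le w}\Big\{\sum_{i=1}^k\frac{\bar\varepsilon(i)}{T/h+\bar\varepsilon(i)}+\rho^{2h}\Big\}\Big)+\underbrace{O(k/T)}_{\text{entire cost of learning}}. \tag{1}
$$

The term $\bar\eta/T$ disappears, without any independence, rank or excitation condition. A regret of order $k$ is unavoidable even when the mixing matrix is known. The table compares the guarantees when the optimal cost is $\Omega(T)$.

| | DISC [1] | MIXC |
|---|---|---|
| Learning term, linear mixing | $w\sqrt{k/T}+\bar\eta/T$ | $k/T$ |
| Learning term, bounded Lipschitz family with $d$ parameters | $wk^2/\sqrt T+\bar\eta/T$, in expectation | $(k+\min\{\bar\eta,d\})/T$ |
| Ratio under arbitrary predictions | $O(k)$ plus the learning term | system constant |
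| $M$ changes of reliability | not covered | additional $M\log(ek)/T$ |
| Invertible mixing and slowly varying confidences | assumed | not needed |

Our theorems bound the regret by a finer prediction term than the one in (1). Section 4.1 gives lower bounds for this term and for each additive cost.

The main difficulty is that an observed error may come from a bad forecast or from a wrong mixing. Moreover, the bad forecasts together can be much larger than the true latent vector. For linear mixing, we use a potential function that charges only for the size of the trusted forecasts. For general mixing, we take a majority vote at every scale and update a scale only when its vote is wrong.

**Related Work.** We build on learning-augmented control and on classical techniques for online prediction. Appendix A compares our results with the closest work and credits these techniques.

## 2 Problem Formulation

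*Notational conventions.* We write $[T]=\{0,\dots,T-1\}$, $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\mathbf e_i$ for the standard basis vectors. The map $\Pi_r$ projects onto the centered ball of radius $r$.

### 2.1 Linear Quadratic Control with Latent Perturbations

The state $x_t\in\mathbb R^n$ and action $u_t\in\mathbb R^m$ obey

$$x_{t+1}=Ax_t+Bu_t+y_t,\qquad y_t=f(s_t),\qquad t\in[T],$$

where $s_t\in\mathbb R^k$ is latent and $f$ is the mixing function. The cost is

$$J=\sum_{t\in[T]}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T .$$

The pair $(A,B)$ is stabilizable and $Q,R\succ0$. The matrix $P\succeq Q$ is the stabilizing solution of $P=Q+A^\top PA-A^\top PBW^{-1}B^\top PA$, where $W=R+B^\top PB$. Put

$$Y=W^{-1}B^\top,\qquad K=YPA,\qquad F=A-BK,\qquad H=BY.$$

Fix $C_F$ and $\rho\in(0,1)$ with $\|F^j\|\le C_F\rho^j$ for all $j\ge0$, and let $\kappa=\|H\|C_F^2\|P\|^2$.

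The controller knows the system and $T$. At time $t$ it sees $x_t$, and hence $y_{t-1}$. It also receives arbitrary forecasts $\tilde s_{t+j|t}\in\mathbb R^k$ for the *lags* $0\le j<w$. We set $\tilde s_{t+j|t}=0$ for $j\ge w$. It may receive an untrusted estimate $\tilde f_t$ of $f$; if it does not, we set $\tilde f_t=0$. The latents are never revealed. We work under one of two assumptions.

**Assumption L.** We have $\|s_t\|\le\bar s$ and $f(s)=\theta s$ with $\|\theta\|\le\bar\theta$. The bounds $\bar s,\bar\theta>0$ are known, and $\theta\in\mathbb R^{n\times k}$ is unknown.

**Assumption G.** We have $\|s_t\|\le\bar s$, and $f$ belongs to a known family $\mathcal F$ of $L$-Lipschitz maps from the centered ball of radius $\bar s$ into the centered ball of radius $b$.

Under Assumption L we set $b=\bar\theta\bar s$. Both assumptions allow $k>n$.

### 2.2 Performance Benchmark

Let $J^\star$ be the offline optimal cost. The dynamic regret of a policy $\pi$ is $\mathsf{DR}(\pi)=J(\pi)-J^\star$. When $J^\star>0$, its competitive ratio on the instance is $\mathsf{CR}(\pi)=J(\pi)/J^\star$. Our upper bounds hold for every realized sequence, so the adversary may be adaptive.

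For $j<w$, define the lag-$j$ error, the total error and the energy of component $i$ by

$$\varepsilon_j(i)=\sum_{\tau=j}^{T-1}\big(s_\tau(i)-\tilde s_{\tau|\tau-j}(i)\big)^2,\qquad \bar\varepsilon(i)=\sum_{j<w}\rho^{2j}\varepsilon_j(i),\qquad S(i)=\sum_{\tau\in[T]} s_\tau(i)^2 .$$

The quantity $\bar\varepsilon(i)$ is the error measure of [1].

**Definition 2.1.** A *trust schedule* is a sequence $a_\tau\in\{0,1\}^k$. Its number of *flips* is $\sum_\tau\|a_{\tau+1}-a_\tau\|_1$. For an integer $M\ge0$, let

$$E_j(M)=\min_{a\text{ with at most }M\text{ flips}}\ \sum_{\tau=j}^{T-1}\|s_\tau-a_\tau\circ\tilde s_{\tau|\tau-j}\|^2,\qquad U_M=\Big(\sum_{j\in[T]}\rho^j\sqrt{E_j(M)}\Big)^2 .$$

Constant schedules give

$$E_j(0)\le\sum_i\min\{\varepsilon_j(i),S(i)\}\quad(j<w),\qquad E_j(0)\le\sum_iS(i)\quad(\text{all }j). \tag{2}$$

Thus each component pays at most the smaller of its error and its energy, separately at each lag. Flips can help a great deal. If a unit signal drops to zero at time $T/2$ while its forecast stays at one, then $U_0=\Theta(T)$ but $U_1=O(\rho^{2w}T)$.

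## 3 Learning the Mixing and the Confidences

### 3.1 Warm-Up: Prediction without Delay

A *learner* plays at most $T$ rounds. In round $r$ it receives a forecast $p_r\in\mathbb R^k$ and an estimate of $f$. It outputs $\hat y_r$ and then observes $y_r=f(s_r)$. We call it *$(\alpha,\Gamma)$-tracking* if, for every $M$ and every schedule with at most $M$ flips,

$$\sum_r\|\hat y_r-y_r\|^2\le\alpha\sum_r\|s_r-a_r\circ p_r\|^2+\Gamma(M). \tag{3}$$

The *guarded* version runs the learner unchanged, but releases $\hat y_r$ only if

$$\sum_{r'\le r}\|\hat y_{r'}\|^2\le4\sum_{r'<r}\|y_{r'}\|^2. \tag{4}$$

Otherwise it releases $0$.

### 3.2 The Policy MIXC

**Algorithm 1 (MIXC).** For each lag $j\in[T]$, keep $j+1$ separate guarded copies of a learner, numbered $0,\dots,j$. At time $t$:

1. If $t>0$, recover $y_{t-1}$ and pass it to the copies that predicted it.
2. For $0\le j<T-t$, call copy $t\bmod(j+1)$ of lag $j$ on $(\tilde s_{t+j|t},\tilde f_t)$. Let $\hat y_{t+j|t}$ be the vector it releases.
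3. Apply $u_t=-Kx_t-Y\sum_{j=0}^{T-1-t}(F^\top)^jP\,\hat y_{t+j|t}$.

A copy called at time $t$ is next called at time $t+j+1$, when $y_{t+j}$ is known. Each copy therefore plays the game of Section 3.1. The next two statements are proved in Appendix B.

**Lemma 1.** *If $\|y_t\|\le b$ for all $t$ and each underlying copy satisfies (3), then for all $M$,*
$$\mathsf{DR}(\mathrm{MIXC})\le4\kappa\Big(\alpha U_M+\frac{\Gamma(M)+b^2}{(1-\rho)^3}\Big).$$

**Proposition 3.1** (Robustness). *Let $c_0=\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}/(2+2\|A\|^2+2\|B\|^2)$. For all perturbations, forecasts and estimates, even if Assumptions L and G fail,*
$$J(\mathrm{MIXC})\le\Big(1+\frac{9\kappa}{c_0(1-\rho)^2}\Big)J^\star .$$

## 4 Main Results

We begin with the costs that no policy can avoid, and then construct the two learners.

### 4.1 Fundamental Limits

Call an instance *$M$-clean* if $E_j(M)=0$ for all $j<w$. On such an instance $U_M\le\rho^{2w}(1-\rho)^{-2}\sum_iS(i)$, and $U_M=0$ if $w=T$.

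**Theorem 4.1** (Lower Bounds). *Fix $\rho\in(0,1)$ and $k,w\ge1$. Take $A=B=R=I_{k+1}$ and $Q=\rho^{-1}(1-\rho)^2I_{k+1}$, so that $F=\rho I$ and $\kappa=(1-\rho)^2/\rho$. In each case below, every policy, even a randomized one, has at least the stated expected regret on some instance with $\|s_t\|\le1$.*

*(a) Let $0\le\beta_0(i)\le\dots\le\beta_w(i)$ be budgets, not all zero. Put $B_j=\sum_i\beta_{\min\{j,w\}}(i)$ and suppose $T\ge(w+1)\lceil B_w\rceil$. For the known mixing $f(s)=(s,\|s\|)$ and instances with $\varepsilon_j(i)\le\beta_j(i)$ and $S(i)\le\beta_w(i)$, the bound is*
$$\frac{\kappa(1-\rho)^2}{4}\Big(\sum_{j\ge0}\rho^j\sqrt{B_j}\Big)^2 .$$
*If only one component has nonzero budgets, the mixing can be taken linear.*

*(b) If $T\ge k$, then for $0$-clean instances with the known mixing $f(s)=(s,0)$, the bound is $\kappa k/4$.*

*(c) Let $k\ge4$, $M\ge1$ and $T\ge M\log_2k$. For $M$-clean instances with an unknown mixing matrix having orthonormal columns, and no estimates, the bound is $\kappa\min\{M,k\}(\lfloor\log_2k\rfloor-1)/16$. For the known non-injective mixing $f(s)=\|s\|\mathbf e_1$, one may replace $\min\{M,k\}$ by $M$.*

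*(d) Let $N\le\min\{d,2^k,T\}$ be a positive integer. There is a family $f(s;\theta)$, indexed by the unit ball of $\mathbb R^d$, that is injective and $\sqrt2$-Lipschitz in $s$ and $1$-Lipschitz in $\theta$, with the following property. For $0$-clean instances whose estimates satisfy $\sum_t\|\tilde\theta_t-\theta\|^2\le N$, the bound is $\kappa N/16$.*

*(e) For $0$-clean instances with an unknown injective $\sqrt2$-Lipschitz mixing and no estimates, the bound is $\kappa T^{1-2/k}/4$.*

The proof is in Appendix F. By (2), the square in (a) is at least $U_0$, so (a) matches the prediction term for every monotone profile of budgets. Parts (b)–(e) concern the additive costs.

### 4.2 Linear Mixing

Rescale so that $\bar s=\bar\theta=1$. For each component $i$, the learner keeps a confidence $\lambda_i\in[0,1]$ and a column $v_i\in\mathbb R^n$. Initially $\lambda_i=1$ and $v_i=0$. It clips the entries of the forecast $p$ to $[-1,1]$ and outputs
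$$\hat y=\Pi_1\Big(\sum_i\lambda_ip_iv_i\Big).$$
With $g=\hat y-y$, it then updates simultaneously

$$\lambda_i\leftarrow\operatorname{clip}_{[0,1]}\Big[\Big(\lambda_i+\frac1k\Big)\Big(1-\frac{p_i\langle g,v_i\rangle}{16}\Big)-\frac1k\Big],\qquad v_i\leftarrow\Pi_1\Big(v_i-\frac{p_i\,g}{16}\Big). \tag{5}$$

Copies with $j\ge w$ always output zero and need not be run. Learning therefore takes $O(nkw)$ operations per time step.

**Theorem 4.2** (MIXC for Linear Mixing). *Under Assumption L, MIXC with the learner (5) satisfies, simultaneously for all $M\ge0$,*
$$\mathsf{DR}(\mathrm{MIXC})\le\kappa\bar\theta^2\Big(14\,U_M+\frac{384\,\bar s^2}{(1-\rho)^3}\big(k+M\ln(ek)\big)\Big).$$

The proof is in Appendix C. The matrix $\theta$ has $nk$ unknown entries, yet for $M=0$ the additive cost has the order that Theorem 4.1(b) forces when $\theta$ is known. By parts (b) and (c), the additive cost has optimal order for every $M\le k$.

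### 4.3 General Mixing

Measure distances between maps in the supremum norm on the ball of radius $\bar s$. Let $\mathcal N(\gamma)$ be the smallest size of a $\gamma$-cover of $\mathcal F$, which is finite by the Arzelà–Ascoli theorem. Let $T(\gamma)\le T$ count the times $t$ at which $\tilde f_t$ is farther than $\gamma$ from $f$. With $\gamma_\ell=2^{-\ell}b$, define

$$\mathcal D=\sum_{\ell\ge1}\gamma_\ell^2\,\min\{\ln\mathcal N(\gamma_\ell),\,T(\gamma_\ell)\}.$$

At each scale, $\mathcal D$ charges for the cheaper of two options: learning $f$, or relying on the estimates. The policy does not need to know $\mathcal D$.

**The multi-scale learner.** For $\ell=1,\dots,\Lambda:=\lceil\log_4T\rceil$, fix a smallest $\gamma_\ell$-cover $\mathcal F_\ell$.

- *Experts.* The experts at scale $\ell$ are the pairs $(\phi,a)\in(\mathcal F_\ell\cup\{*\})\times\{0,1\}^k$, where $*$ stands for the current estimate. Expert $(\phi,a)$ predicts $\phi(\Pi_{\bar s}(a\circ p))$. Its initial weight is $2^{-k-1}$ if $\phi=*$, and $2^{-k-1}/\mathcal N(\gamma_\ell)$ otherwise.
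- *Output.* Let $C_0$ be the centered ball of radius $b$. Let $C_\ell$ be the set of points $c$ such that the experts predicting within $2\gamma_\ell$ of $c$ hold more than half of the weight at scale $\ell$. Output a point of $C_0\cap\dots\cap C_h$, for the largest $h\le\Lambda$ for which this set is nonempty.
- *Update.* Scale $\ell$ makes a *mistake* if $y\notin C_\ell$, and it is updated only then. First halve the weight of each expert farther than $2\gamma_\ell$ from $y$. Then redistribute the weights by the Markov kernel that keeps $\phi$ and flips each bit of $a$ independently with probability $1/(8k)$.

**Theorem 4.3** (MIXC for General Mixing). *Under Assumption G, MIXC with the multi-scale learner satisfies, simultaneously for all $M\ge0$,*
$$\mathsf{DR}(\mathrm{MIXC})\le1800\,\kappa\Big(L^2U_M+\frac{b^2\big(k+M\ln(ek)\big)+\mathcal D}{(1-\rho)^3}\Big).$$
*The quantity $\mathcal D$ obeys the following bounds.*

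*(i) Suppose $\mathcal F=\{f(\cdot;\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ lies in a ball of radius $\bar\theta$ and $f$ is $L_\Theta$-Lipschitz in $\theta$. Then $\mathcal D\le\frac43b^2d\ln(2+L_\Theta\bar\theta/b)$. If $\tilde f_t=f(\cdot;\tilde\theta_t)$ with $\tilde\theta_t\in\Theta$, then also $\mathcal D\le\frac43L_\Theta^2\bar\eta$, where $\bar\eta=\sum_t\|\tilde\theta_t-\theta\|^2$.*

*(ii) For every $\mathcal F$, with or without estimates, $\mathcal D$ is $O(1)$ if $k=1$, $O(\log T)$ if $k=2$, and $O(T^{1-2/k})$ if $k\ge3$. These constants depend on $n,k,L,\bar s,b$.*

The proof is in Appendix D. Theorem 4.1(d) matches the order $\min\{\bar\eta,d\}$ in (i), as long as it lies between $1$ and $\min\{2^k,T\}$. Theorem 4.1(e) matches the rate in (ii) for $k\ge3$. In particular, the learning cost is sublinear in $T$ even without a parametric model of the mixing.

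We now state both theorems in the form used in [1]. The proof is in Appendix E.

**Corollary 4.4.** *Suppose $J^\star\ge\nu T$ for some $\nu>0$. Under Assumption L, the bound (1) holds. In the setting of Theorem 4.3(i), it holds with $k$ in the last term replaced by $k+\min\{\bar\eta,d\}$. The hidden constants depend only on $\kappa,\rho,\nu,\bar s,\bar\theta$, and in the second case also on $L,L_\Theta,b$.*

The multi-scale learner takes exponential time. With only black-box access to $f$, this cannot be avoided, as we show in Appendix F.

**Proposition 4.5.** *Take the system of Theorem 4.1 with $k$ even and $T\le2^{k/2}$. Suppose a policy is given the true $f$ only as an oracle and evaluates it at most $\frac12e^{k/16}$ times. Then its expected regret is at least $\kappa T/72$ on some $0$-clean instance with $\bar s=b=L=1$ and non-injective $f$.*

## 5 Concluding Remarks

Component-wise use of untrusted forecasts does not require an accurate estimate of the mixing. For bounded linear mixing, learning both the mixing and a fixed set of reliable components has additive cost $\Theta(k)$, whatever the horizon.

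**Limitations and Future Directions.** Our upper and lower bounds differ by numerical constants and powers of $1-\rho$. The regret bounds require known norm bounds, although Proposition 3.1 does not. For linear mixing with $M\gg k$, we do not know whether each flip must cost $\log k$. We also make no optimality claim for the case $k=2$ of Theorem 4.3(ii).

## A Related Work

**Control with Untrusted Predictions.** The closest work is [1], whose model we use. It extends the scalar confidence of [2] to latent components. Li [3] later treated constrained nonlinear dynamics with a scalar confidence and without the slow-variation assumption of [1]. There the true parameters are revealed after each step, and learning the confidence costs $O(\sqrt{Tw+w^2})$.

**Fast Rates in Online Control.** Foster and Simchowitz [6] obtain polylogarithmic regret against linear controllers. Xu [4] obtains regret $O(\log N)$ against $N$ policies, for strongly convex costs and bounded trajectory gaps. With known mixing, applying this to the $2^k$ constant trust patterns gives an additive $O(k)$ in exponential time. Discretizing an unknown mixing and enumerating schedules in the usual way leads to $O(k+d\log T+M\log(kT))$, with $d=nk$ for linear mixing. Our bounds remove the dependence on $T$. For linear mixing they also remove the factor $n$ and the exponential running time. On the other hand, [4] has leading constant one on the comparator's cost, whereas we lose a constant factor on the prediction term. The cost identity (6) below is known [2, 5, 6].

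**Online Prediction.** Handling delay by interleaved copies is due to [7] and is also used in [3, 6]. Constant-factor loss bounds for gradient descent go back to [8]. Applied directly here, they give an additive cost of order $k^2$, because both $\|\theta\|_F^2$ and the squared norm of a clipped forecast can have order $k$. The update (5) combines a split into magnitude and direction [9], the Prod update [10], and a shifted entropy [11]. A logarithmic cost per changed attribute appears in [12].

The multi-scale learner uses weighted majority [13] and weight sharing [14]. Combining votes across scales is an idea from [15, 16]. An entropy integral corresponding to $\sum_\ell\gamma_\ell^2\ln\mathcal N(\gamma_\ell)$ bounds the loss in realizable regression [17]. We also have to handle wrong inputs, changing trust patterns and untrusted estimates. The packing and bump constructions in Appendix F are classical [18].

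## B Useful Lemmas

**Lemma 2.** *Let $q_t=\sum_{\tau=t}^{T-1}(F^\top)^{\tau-t}Py_\tau$ and $\|z\|_W^2=z^\top Wz$. Every action sequence satisfies*
$$J-J^\star=\sum_{t\in[T]}\|u_t+Kx_t+Yq_t\|_W^2. \tag{6}$$
*Moreover, $J^\star\ge c_0\sum_t\|y_t\|^2$.*

*Proof.* Set $q_T=0$, $V_t(x)=x^\top Px+2x^\top F^\top q_t$ and $v=u+Kx$. The Riccati equation gives
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+\|v\|_W^2 .$$
Now use $q_t=Py_t+F^\top q_{t+1}$ and $Ax+Bu=Fx+Bv$, and complete the square:
$$x^\top Qx+u^\top Ru+V_{t+1}(Ax+Bu+y_t)=V_t(x)+\|v+Yq_t\|_W^2+c_t',$$
where $c_t'$ depends on neither $x$ nor $u$. Sum over $t$. An offline controller can make every square vanish, which proves (6).

By Cauchy–Schwarz, $\|y_t\|^2\le(1+\|A\|^2+\|B\|^2)(\|x_{t+1}\|^2+\|x_t\|^2+\|u_t\|^2)$. Summing along the optimal trajectory and using $P\succeq Q$ proves the second claim. ∎

**Lemma 3.** *Let $\mathcal L$ and $\mathcal L'$ be the total squared losses of a learner and of its guarded version. Then $\mathcal L'\le9\sum_r\|y_r\|^2$. If all $\|y_r\|\le b$, then also $\mathcal L'\le2\mathcal L+2b^2$.*

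*Proof.* Apply (4) at the last round in which it holds, if there is one. The released vectors have total squared norm at most $4\sum_r\|y_r\|^2$, so the triangle inequality gives the first claim.

If (4) never fails, then $\mathcal L'=\mathcal L$. Otherwise let $r^*$ be its last failure, and put $Z=\sum_{r\le r^*}\|y_r\|^2$. Then
$$4(Z-b^2)\le\sum_{r\le r^*}\|\hat y_r\|^2\le2Z+2\mathcal L.$$
Hence $Z\le\mathcal L+2b^2$. Since $\mathcal L'\le\mathcal L+Z$, the second claim follows. ∎

**Proof of Lemma 1 and Proposition 3.1.** Let $\mathcal L_j=\sum_{\tau=j}^{T-1}\|y_\tau-\hat y_{\tau|\tau-j}\|^2$. Under MIXC,
$$u_t+Kx_t+Yq_t=Y\sum_{j=0}^{T-1-t}(F^\top)^jP\,(y_{t+j}-\hat y_{t+j|t}).$$
Since $Y^\top WY=H$, equation (6) and Minkowski's inequality give
$$\mathsf{DR}\le\kappa\Big(\sum_j\rho^j\sqrt{\mathcal L_j}\Big)^2. \tag{7}$$
The copies of lag $j$ partition the target times $j,\dots,T-1$. Lemmas 2 and 3 therefore give $\mathcal L_j\le9J^\star/c_0$, which proves Proposition 3.1.

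Restricting a schedule to a subsequence does not increase its number of flips. Apply (3) and Lemma 3 to each copy of lag $j$, with the schedule attaining $E_j(M)$:
$$\mathcal L_j\le2\alpha E_j(M)+2(j+1)\big(\Gamma(M)+b^2\big).$$
By Cauchy–Schwarz, $\big(\sum_j\rho^j\sqrt{j+1}\big)^2\le\big(\sum_j\rho^j\big)\big(\sum_j(j+1)\rho^j\big)\le(1-\rho)^{-3}$. Substituting in (7) and using $(x+y)^2\le2x^2+2y^2$ proves Lemma 1. ∎

## C Proof of Theorem 4.2

Take $\bar s=\bar\theta=1$. The columns $\theta_i$ of $\theta$ then lie in the unit ball, and $\|g\|\le2$. Clipping $p$ does not increase $\|s-a\circ p\|$ for binary $a$, so we may assume $|p_i|\le1$. A superscript $+$ marks values after the update.

**Step 1: The potential.** Let $D(c,\mu)=c\ln(c/\mu)-c+\mu\ge0$. As a function of $\mu$, it decreases up to $c$ and increases afterwards. For $a\in\{0,1\}^k$, define
$$\Psi(a)=\sum_i\Big[D\big(a_i+\tfrac1k,\ \lambda_i+\tfrac1k\big)+\tfrac{a_i}2\|v_i-\theta_i\|^2\Big].$$
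The largest possible values of the first summand, for $a_i=0$ and $a_i=1$, are
$$D\big(\tfrac1k,1+\tfrac1k\big)\le1,\qquad D\big(1+\tfrac1k,\tfrac1k\big)=\big(1+\tfrac1k\big)\ln(k+1)-1\le\ln(ek).$$
Each bracket therefore lies in $[0,3\ln(ek)]$, so one flip raises $\Psi$ by at most $3\ln(ek)$. Initially each bracket is at most $1$, so $\Psi(a)\le k$.

**Step 2: One update.** Put $\psi_i=p_i\langle g,v_i\rangle$, $\mu=\lambda_i+1/k$ and $c=a_i+1/k$. Note that $|\psi_i|\le|p_i|\|g\|\le2$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,
$$D\big(c,\mu(1-\tfrac{\psi_i}{16})\big)-D(c,\mu)\le\frac{(c-\mu)\psi_i}{16}+\frac{c\,\psi_i^2}{256}.$$
The interval $[1/k,1+1/k]$ contains $c$, so clipping to it cannot increase $D(c,\cdot)$. Hence
$$(\lambda_i-a_i)\psi_i\le16\big[D(c,\mu)-D(c,\mu^+)\big]+\tfrac1{16}\big(a_i+\tfrac1k\big)p_i^2\|g\|^2. \tag{8}$$
The projection $\Pi_1$ does not increase the distance to $\theta_i$, so
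$$p_i\langle g,v_i-\theta_i\rangle\le8\big[\|v_i-\theta_i\|^2-\|v_i^+-\theta_i\|^2\big]+\tfrac1{32}p_i^2\|g\|^2. \tag{9}$$

**Step 3: The loss in one round.** Let $z=\sum_i\lambda_ip_iv_i$ and $\delta=\|s-a\circ p\|$. Since $\hat y=\Pi_1z$ and $\|y\|\le1$, we have $\langle g,z-\hat y\rangle\ge0$. Thus
$$\|g\|^2\le\langle g,z-y\rangle=\sum_i(\lambda_i-a_i)\psi_i+\sum_ia_ip_i\langle g,v_i-\theta_i\rangle+\langle g,\theta(a\circ p-s)\rangle .$$
Apply (8) and (9), and use $\frac1k\sum_ip_i^2\le1$:
$$\|g\|^2\le16\big[\Psi(a)-\Psi^+(a)\big]+\tfrac1{16}\|g\|^2\big(1+\tfrac32\|a\circ p\|^2\big)+\|g\|\delta .$$
Only the trusted part of the forecast appears here, and it satisfies $\|a\circ p\|^2\le2+2\delta^2$. Since $\|g\|\le2$, the middle term is at most $\frac14\|g\|^2+\frac34\delta^2$. The last term is at most $\frac14\|g\|^2+\delta^2$. Rearranging gives
$$\|g\|^2\le32\big[\Psi(a)-\Psi^+(a)\big]+\tfrac72\delta^2 .$$

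**Step 4: Summation.** Sum over rounds with $a=a_r$, use Step 1, and undo the rescaling. The learner satisfies (3) with
$$\alpha=\tfrac72\bar\theta^2,\qquad\Gamma(M)=32\,\bar\theta^2\bar s^2\big(k+3M\ln(ek)\big).$$
Lemma 1 completes the proof. ∎

## D Proof of Theorem 4.3

Fix one copy of the learner and a schedule with at most $M$ flips. Let $\delta_r=\|s_r-a_r\circ p_r\|$, and let $X_\ell$ be the number of mistakes at scale $\ell$.

**Step 1: From mistakes to loss.** Two strict majorities share an expert, so $C_\ell$ has diameter at most $4\gamma_\ell$. This bound also holds for $C_0$, which always contains $y$.

Suppose $\ell$ is the smallest scale making a mistake in a given round. Then $y\in C_0\cap\dots\cap C_{\ell-1}$, so $\hat y$ also lies in this set, and $\|\hat y-y\|\le8\gamma_\ell$. If no scale makes a mistake, then $\|\hat y-y\|^2\le16\gamma_\Lambda^2\le16b^2/T$. Hence
$$\sum_r\|\hat y_r-y_r\|^2\le16b^2+64\sum_{\ell=1}^\Lambda\gamma_\ell^2X_\ell. \tag{10}$$

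**Step 2: Counting mistakes.** The total weight at scale $\ell$ starts at one, and each mistake multiplies it by at most $3/4$. Fix $\phi$, and let $\omega_\phi$ be the initial weight of each expert $(\phi,a)$. Let $X_\phi'$ count the rounds $r$ in which $(\phi,a_r)$ is farther than $2\gamma_\ell$ from $y_r$.

Follow the weight of $(\phi,a_r)$ along the mistake rounds. Since $(1-\frac1{8k})^k\ge\frac78$, the kernel moves at least a fraction $\frac78(8k)^{-\|a-a'\|_1}$ of the weight of $(\phi,a)$ to $(\phi,a')$. Therefore
$$(3/4)^{X_\ell}\ge\omega_\phi\,2^{-X_\phi'}\,(7/8)^{X_\ell}\,(8k)^{-M}.$$
As $\ln(7/6)>1/7$, this gives
$$X_\ell\le5X_\phi'+7\ln(1/\omega_\phi)+7M\ln(8k).$$

We have $\|f(\Pi_{\bar s}(a_r\circ p_r))-y_r\|\le L\delta_r$. Let $Z_\ell$ count the rounds with $L\delta_r>\gamma_\ell$. If $\phi\in\mathcal F_\ell$ is within $\gamma_\ell$ of $f$, then $X_\phi'\le Z_\ell$. If $\phi=*$, then $X_\phi'\le Z_\ell+T(\gamma_\ell)$, because a copy is called at most once per time step. Taking the better choice,
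$$X_\ell\le5Z_\ell+7(k+1)\ln2+7M\ln(8k)+7\min\{\ln\mathcal N(\gamma_\ell),T(\gamma_\ell)\}.$$

**Step 3: Summing over scales.** For every $x\ge0$,
$$\sum_{\ell:\ \gamma_\ell<x}\gamma_\ell^2\le\tfrac43x^2. \tag{11}$$
Thus $\sum_\ell\gamma_\ell^2Z_\ell\le\frac43L^2\sum_r\delta_r^2$. Also $\sum_{\ell\ge1}\gamma_\ell^2=b^2/3$ and $\ln(8k)\le3\ln(ek)$. Substituting in (10) gives (3) with
$$\alpha=448L^2,\qquad\Gamma(M)=448\big(b^2(k+M\ln(ek))+\mathcal D\big).$$
Lemma 1 now gives the regret bound.

**Step 4: Bounding $\mathcal D$.** In case (i), the volume bound for covers of a Euclidean ball gives
$$\ln\mathcal N(\gamma_\ell)\le d\ln\big(1+2^{\ell+1}L_\Theta\bar\theta/b\big)\le d\,(\ell+2)\ln\big(2+L_\Theta\bar\theta/b\big).$$
Since $\sum_{\ell\ge1}4^{-\ell}(\ell+2)=10/9$, the first bound follows. For the second, apply (11) with $x=L_\Theta\|\tilde\theta_t-\theta\|$ and sum over $t$.

For (ii), the real functions on a ball in $\mathbb R^k$ with given bounds on their values and Lipschitz constant have metric entropy $O(\gamma^{-k})$ in the supremum norm [18]. Applying this to each output coordinate gives $\mathcal D=O\big(\sum_\ell4^{-\ell}\min\{2^{k\ell},T\}\big)$. Splitting the sum at $2^{k\ell}=T$ gives the three rates. ∎

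## E Proof of Corollary 4.4

Fix $h\in\{1,\dots,w\}$ and let $I=\{i:h\bar\varepsilon(i)\le S(i)\}$. In (2), use $\varepsilon_j(i)$ when $i\in I$ and $j<h$, and use $S(i)$ otherwise. Cauchy–Schwarz over the first $h$ lags gives
$$\sqrt{U_0}\le\Big(h\sum_{i\in I}\bar\varepsilon(i)\Big)^{1/2}+\frac1{1-\rho}\Big(\sum_{i\notin I}S(i)\Big)^{1/2}+\frac{\rho^h}{1-\rho}\Big(\sum_iS(i)\Big)^{1/2}.$$
Since $\sum_iS(i)\le\bar s^2T$, it follows that
$$\frac{U_0}T\le\frac3{(1-\rho)^2}\Big(\sum_i\min\Big\{\bar s^2,\frac{h\bar\varepsilon(i)}T\Big\}+\bar s^2\rho^{2h}\Big).$$
Each minimum is at most $2\max\{1,\bar s^2\}\,\bar\varepsilon(i)/(T/h+\bar\varepsilon(i))$. Apply Theorem 4.2 or 4.3 with $M=0$, and divide by $J^\star\ge\nu T$. ∎

## F Proofs of Theorem 4.1 and Proposition 4.5

For the given system, $P=\frac{1-\rho}\rho I$, $W=\rho^{-1}I$ and $F=\rho I$. Equation (6) becomes
$$\mathsf{DR}=\kappa\sum_t\|\hat z_t-z_t\|^2,\qquad z_t=\sum_{\tau=t}^{T-1}\rho^{\tau-t}y_\tau,\qquad\hat z_t=-\frac{u_t+Kx_t}{1-\rho}.$$
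We draw instances at random. A lower bound on the average regret then holds for at least one instance.

If a $\sigma$-field $\mathcal G$ contains the policy's random seed and its observations up to time $t$, then for every coordinate $c$,
$$\mathbb E\|\hat z_t-z_t\|^2\ge\mathbb E\operatorname{Var}\big(z_t(c)\mid\mathcal G\big). \tag{12}$$
We mostly use the following special case. Suppose the instance is generated by independent fair bits, and one bit affects no observation up to time $t$ but changes $z_t(c)$ by at least $\Delta$. Conditioning on the other bits shows that step $t$ contributes at least $\kappa\Delta^2/4$.

Latents and forecasts not specified below are zero.

**(a)** Let $\delta_j(i)=\sqrt{\beta_j(i)-\beta_{j-1}(i)}$ with $\beta_{-1}=0$, and let $N=\lceil B_w\rceil$. Use $N$ consecutive blocks of length $w+1$. Block $g$ starts at time $t_g$ and has a fair bit $\xi_g\in\{0,1\}$. Set
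$$s_{t_g+j}=\xi_g\delta_j/\sqrt N,\qquad 0\le j\le w.$$
Forecasts for this block are zero if issued at or before $t_g$, and exact if issued later. Then $\|s_t\|\le1$, $\varepsilon_j(i)\le\sum_{j'\le j}\delta_{j'}(i)^2=\beta_j(i)$, and $S(i)\le\beta_w(i)$.

The bit $\xi_g$ affects no observation up to time $t_g$. It changes the last coordinate of $z_{t_g}$ by $\sum_j\rho^j\|\delta_j\|/\sqrt N$. The expected regret is therefore at least $\frac\kappa4\big(\sum_j\rho^j\|\delta_j\|\big)^2$. Finally, $\sqrt{B_j}\le\sum_{j'\le\min\{j,w\}}\|\delta_{j'}\|$, so
$$(1-\rho)\sum_{j\ge0}\rho^j\sqrt{B_j}\le\sum_{j=0}^w\rho^j\|\delta_j\|.$$
If only component $i$ is used, then $s_t(i)=\|s_t\|$, and the same argument applies to coordinate $i$ of $f(s)=(s,0)$.

**(b)** For $t<k$, let every forecast of $s_t$ be $\mathbf e_{t+1}$, and let $s_t=\xi_t\mathbf e_{t+1}$ with fair bits $\xi_t\in\{0,1\}$. The constant schedule $(\xi_0,\dots,\xi_{k-1})$ has zero error. Each of these $k$ steps contributes at least $\kappa/4$.

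**(c)** Use $N=\lceil\min\{M,k\}/2\rceil$ blocks of length $q=\lfloor\log_2k\rfloor-1$. Draw distinct indices $i_1,\dots,i_N$ uniformly, and choose $\theta$ with orthonormal columns such that $\theta\mathbf e_{i_g}=\mathbf e_g$. For $t$ in block $g$, draw an independent uniform $p_t\in\{0,1\}^k$. Let every forecast of $s_t$ be $p_t$, and set $s_t=p_t(i_g)\mathbf e_{i_g}$. The schedule $a_t=\mathbf e_{i_g}$ has zero error and $2(N-1)\le M$ flips.

Suppose $t$ is preceded by $r<q$ steps of block $g$. Let $\mathcal G$ be generated by the seed, all the $p_\tau$, the indices $i_1,\dots,i_{g-1}$, and $y_0,\dots,y_{t-1}$. Given $\mathcal G$, the index $i_g$ is uniform on the set $V$ of unused indices that agree with the $r$ observed bits.

We have $z_t(g)=Z(i_g)$, where $Z(i)=\sum_\tau\rho^{\tau-t}p_\tau(i)$ and the sum runs over $\tau\ge t$ in the block. The variables $Z(i)$ are i.i.d., are independent of $V$, and have variance at least $1/4$. By the formula for the expected empirical variance, the right side of (12) is at least $\frac14(1-\mathbb E[1/|V|])$.

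There are $k'\ge k/2$ unused indices, and $|V|-1$ is binomial with parameters $k'-1$ and $2^{-r}$. Hence $\mathbb E[1/|V|]\le2^r/k'\le1/2$. Each of the $Nq$ steps therefore contributes at least $\kappa/8$.

For $f(s)=\|s\|\mathbf e_1$, take $N=\lceil M/2\rceil$ and draw the indices independently, so that all $k$ indices are available in every block. Now $z_t(1)$ equals $Z(i_g)$ plus a term that is conditionally independent of it given $\mathcal G$. The same bound per step holds.

**(d) and (e).** By a volume comparison, the unit ball of $\mathbb R^k$ contains at least $(2r)^{-k}$ points at mutual distance at least $2r$. Given $N$ such points $p_0,\dots,p_{N-1}$ and signs $\sigma\in\{\pm1\}^N$, define
$$f_\sigma(s)=\Big(s,\ \sum_{t<N}\sigma_t\big(r-\|s-p_t\|\big)_+\Big).$$
The bumps are nonzero on disjoint open balls, so their sum is $1$-Lipschitz. Thus $f_\sigma$ is injective and $\sqrt2$-Lipschitz.

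Let $s_t=p_t$ for $t<N$, with exact forecasts and uniform $\sigma$. Changing $\sigma_t$ from $-1$ to $1$ leaves $y_0,\dots,y_{t-1}$ unchanged and raises the last coordinate of $z_t$ by at least $2r$. The expected regret is therefore at least $\kappa Nr^2$. Taking $N=T$ and $r=T^{-1/k}/2$ proves (e).

For (d), take $r=1/4$, which is allowed because $N\le2^k$. Since $N\le d$, the unit ball of $\mathbb R^d$ contains $2^N$ points $\theta_\sigma$ at mutual distance at least $1/2$. Define $f(s;\theta)$ by replacing $\sigma_t$ in $f_\sigma$ with
$$\sum_{\sigma'}\sigma'_t\big(1-4\|\theta-\theta_{\sigma'}\|\big)_+ .$$
This coefficient lies in $[-1,1]$ and is $4$-Lipschitz in $\theta$. So $f$ has the required Lipschitz constants, and $f(\cdot;\theta_\sigma)=f_\sigma$. Supply $\tilde\theta_t=0$ for $t<N$ and $\tilde\theta_t=\theta_\sigma$ afterwards. These estimates have total squared error at most $N$ and reveal nothing before time $N$. The expected regret is at least $\kappa N/16$. ∎

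**Proof of Proposition 4.5.** Choose $p_0,\dots,p_{T-1}$ in the unit ball of $\mathbb R^{k/2}$ at mutual distance at least $1/2$. By the Gilbert–Varshamov bound, there is a set $\mathcal A\subset\{0,1\}^{k/2}$ of size at least $e^{k/16}$ with mutual Hamming distance at least $k/8$. The points
$$c_{t,a}=\big(p_t/\sqrt2,\ a/\sqrt k\big),\qquad t\in[T],\ a\in\mathcal A,$$
lie in the unit ball and are more than $1/3$ apart.

Draw $a\in\mathcal A$ and $\sigma\in\{\pm1\}^T$ uniformly and independently. Set
$$s_t=c_{t,a},\qquad f(s)=\sum_t\sigma_t\big(\tfrac16-\|s-c_{t,a}\|\big)_+\mathbf e_1,$$
and let every forecast of $s_t$ be $(p_t/\sqrt2,\ \mathbf 1/\sqrt k)$. The constant schedule $(\mathbf 1,a)$ has zero error. The perturbation $y_t=\sigma_t\mathbf e_1/6$ does not depend on $a$.

Run the policy on these perturbations with an oracle that always answers zero. This run does not depend on $a$, and its expected regret is at least $\kappa T/36$ by (12). Each of its queries lies in a bump for at most one value of $a$. So, for each $\sigma$ and each seed, the true run coincides with this run for at least half of the values of $a$. Regret is nonnegative, and the bound $\kappa T/72$ follows. ∎
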